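# WHEN FINITE DIFFERENCES MATCH LIKELIHOOD RATIOS: MINIMAX RATES FOR STEADY-STATE MONTE CARLO OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the minimization of a steady-state cost over a scalar parameter by simulating independent regenerative cycles. A finite difference algorithm is shown to converge almost surely under a unimodality condition, with no differentiability and with a uniformly bounded moment of any order above one. For Markov chains, we find the minimax error up to constant factors. Here the transition density has $s\ge2$ bounded relative derivatives, the cycle length $\tau$ has a bounded $p$th moment, and the cycle cost and its derivatives are $O(\tau^r)$, where $p>r\ge1$. The slope of the objective grows at least linearly away from the minimizer, and the constants in these conditions are known. On this class, finite differences attain the best rate available with likelihood ratios if and only if $p\le(2r+1)s/(s+1)$.

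## 1. INTRODUCTION

GLYNN (1986) gave two stochastic approximation schemes for steady-state optimization. His Theorem 2.14 shows that a finite difference scheme converges almost surely for a unimodal regenerative system with bounded second moments and twice differentiable cycle means. His Theorem 4.9 proves convergence of a likelihood ratio scheme for finite Markov chains. He proved no rates, but expected the second scheme to be considerably faster.

Later work supports this expectation when long cycles are rare. ZAZANIS and SURI (1993) showed that direct derivative estimators converge faster than conventional finite differences. CHE, DONG and TONG (2024) obtained root mean square error $T^{-1/2}$, up to logarithms, from $T$ gradient samples in strongly convex problems with geometrically ergodic chains. The unbiased derivative estimators of WANG and RHEE (2026) also use a geometric drift condition. With only function values of bounded variance, the optimal error for a strongly convex objective of Hölder smoothness $\beta$ is $T^{-(\beta-1)/(2\beta)}$. See FABIAN (1967) and POLYAK and TSYBAKOV (1990), and, for the dependence on dimension, AKHAVAN et al. (2023) and H. ZHANG et al. (2026). PROKHOROV et al. (2026) treat function values with Markovian noise in terms of a mixing time.

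These results do not settle the comparison when the cycle length has only a few moments. Long cycles then make the output noisy and also make the objective rough, however smooth the transition law may be. We determine the optimal worst-case rate for both kinds of algorithm, over the class described in the abstract. The two rates agree precisely when
$$p\le (2r+1)s/(s+1).$$

Section 2 weakens the hypotheses of Glynn's Theorem 2.14 and adds a rate. Section 3 contains the main new device, a difference increment that depends on the length of the cycle. Section 4 treats likelihood ratios. The main result, Theorem 5.1, shows that the rates of these algorithms cannot be improved. All proofs are in the appendices.

## 2. REGENERATIVE SYSTEMS WITHOUT SMOOTHNESS OR SECOND MOMENTS

Let $D$ be a closed interval, possibly unbounded, and set $\Lambda=\{\theta:\operatorname{dist}(\theta,D)<1\}$. For $\theta\in\Lambda$, we can generate the cost $Y(\theta)$ and the length $\tau(\theta)$ of a regenerative cycle. The steady-state cost is
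$$\alpha(\theta)=u(\theta)/\ell(\theta),\qquad u(\theta)=EY(\theta),\quad \ell(\theta)=E\tau(\theta).$$
Given their parameter values, distinct cycles are always generated independently. Each of our algorithms starts from a point $\theta_1\in D$ and sets
$$\theta_{n+1}=\Pi\big(\theta_n-(a/n)\eta_n\big),\tag{2.1}$$
where $a>0$ and $\Pi$ is projection onto $D$. For convergence, we assume the following.

**(2.2)** For some $q\in(1,2]$, $\ \sup_{\theta\in\Lambda}E(|Y(\theta)|^q+|\tau(\theta)|^q)<\infty$.

**(2.3)** $\ell$ has a positive lower bound on each compact subset of $\Lambda$.

**(2.4)** $\alpha$ is minimized at $\theta^*\in D$. On each compact subinterval of $\Lambda$ strictly to the right (left) of $\theta^*$, the difference quotients of $\alpha$ have a positive lower bound (negative upper bound).

For rates, we use a stronger condition, which implies (2.3) and (2.4).

**(2.5)** $D$ is bounded and $\ell\ge1$. For some $\kappa>0$ and $\theta^*\in D$, the function $\alpha(\theta)-\kappa(\theta-\theta^*)^2/2$ on $\Lambda$ is nonincreasing for $\theta\le\theta^*$ and nondecreasing for $\theta\ge\theta^*$.

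The requirement on $\alpha$ holds if $\alpha$ is $\kappa$-strongly convex with its minimizer in $D$. Write $[w]_B=\max(-B,\min(w,B))$.

**ALGORITHM A.** Let $\gamma=(q-1)/(2q)$ and $c_n=n^{-\gamma}/2$. At iteration $n$:

1. Generate cycles $(Y^+,\tau^+)$ at $\theta_n+c_n$ and $(Y^-,\tau^-)$ at $\theta_n-c_n$.
2. Set $\eta_n=(2c_n)^{-1}[Y^+\tau^--Y^-\tau^+]_{n^{1/q}}$ and apply (2.1).

**(2.6) THEOREM.** *Under (2.2)–(2.4), Algorithm A satisfies $\theta_n\to\theta^*$ a.s. Under (2.2) and (2.5), with $a\ge2/\kappa$,*
$$\big(E|\theta_n-\theta^*|^2\big)^{1/2}\le Cn^{-(q-1)/(2q)}.$$

Appendix 1 contains the proof. Throughout, $C$ denotes a constant that depends only on the numerical constants in the hypotheses and the algorithm and, under (2.5), on the length of $D$.

After Glynn's arctangent reparameterization, the hypotheses of his Theorem 2.14 imply (2.2)–(2.4) with $D=\mathbb R$ and $q=2$. (If $\ell<0$, change the signs of both $Y$ and $\tau$.) The cross difference in Step 2 is his. Clipping is a standard treatment of heavy-tailed gradient estimates; see J. ZHANG et al. (2020).

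## 3. A STRATIFIED FINITE DIFFERENCE ALGORITHM FOR MARKOV CHAINS

Let $X$ be a Markov chain on a general state space, with kernel
$$P(\theta,x,dy)=g(\theta,x,y)\,\nu(x,dy),\qquad g>0,$$
and cost function $f(\theta,x)$. All functions are taken to be jointly measurable. The chain starts at a regeneration state $o$, and
$$\tau=\inf\{k\ge1:X_k=o\},\qquad Y(\theta)=\sum_{k<\tau}f(\theta,X_k).$$
Write $\partial$ for differentiation in $\theta$. Fix an integer $s\ge1$ and real numbers $p>r\ge1$ and $M\ge1$. We assume that $g$ and $f$ are $s$ times continuously differentiable in $\theta$ and that, for all $\theta\in\Lambda$:

**(3.1)** $|\partial^jg|\le Mg$ for $1\le j\le s$.

**(3.2)** $|\partial^jf(\theta,x)|\le F(x)$ for $0\le j\le s$, where $\sum_{k<\tau}F(X_k)\le M\tau^r$ a.s.

**(3.3)** $E_\theta\tau^p\le M^p$.

Condition (3.1) holds, for instance, when $\theta$ smoothly sets the probability of choosing one of two actions and that probability stays away from $0$ and $1$. Bounded costs with bounded derivatives give $r=1$. A queue that regenerates when empty and loses at most one customer per step has $X_k\le\tau$ during a cycle, so linear holding costs give $r=2$.

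In the rest of this section, $s\ge2$. Set
$$p^*=\frac{(2r+1)s}{s+1},\qquad b=p-r-\tfrac12,\qquad \lambda=2r+1-p,\tag{3.4}$$
and suppose that $r+\frac12<p\le p^*$, so that $b,\lambda>0$. If (3.3) holds with some $p>p^*$, it also holds with $p^*$, and we use that value.

For $L=1,2,4,\ldots$, let
$$I_L=\{L\le\tau<2L\},\qquad u_L(\theta)=E_\theta[Y(\theta);I_L].$$
The next lemma shows that, on the scale $L^{-1/2}$, the function $u_L$ is analytic up to a small remainder.

**(3.5) LEMMA.** *Assume (3.1)–(3.3) with $s\ge2$, and fix an integer $m\ge2$, which may exceed $s$. For each $\theta\in D$ and each $L$, there is a polynomial $Q$ of degree less than $m$ such that $Q'(0)=u_L'(\theta)$, $|Q'(0)|\le CL^{-b}$, and*
$$|u_L(\theta+h)-Q(h)|\le CL^{r-p}\big(L^{3/4}|h|^s+(L^{1/2}|h|)^m\big),\qquad |h|\le\tfrac12L^{-1/2}.$$

This suggests giving each stratum $I_L$ its own increment. We also give it its own sample size, in the spirit of multilevel Monte Carlo (GILES (2008)). Put
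$$\varepsilon=\min\{1/(4s),\lambda/4\},\qquad m=\lceil b/\varepsilon\rceil+2.$$
By Lagrange interpolation, choose $\omega_1,\ldots,\omega_m$ so that $\sum_j\omega_jQ(j/m)=Q'(0)$ for all polynomials $Q$ of degree less than $m$. For a cutoff $N\ge1$ and $L\le N$, let
$$c_L=\tfrac12L^{-1/2}\min\big\{(L/N)^\varepsilon,\ L^\varepsilon(L/N)^{b/(s-1)}\big\},\qquad K_L=\big\lceil N^\lambda\big(L^{-\varepsilon}+(L/N)^\varepsilon\big)\big\rceil.\tag{3.6}$$

**ALGORITHM B.** At iteration $n$, let $N=n^{1/(2b)}$.

1. For each $L\le N$ and $1\le j\le m$, generate $K_L$ cycles at $\theta_n+c_Lj/m$. Let $Y_{Lj}$ and $\tau_{Lj}$ be the sample means of $Y1_{I_L}$ and $\tau1_{I_L}$.
2. Compute
$$U=\sum_{L\le N}c_L^{-1}\sum_j\omega_jY_{Lj},\qquad V=\sum_{L\le N}c_L^{-1}\sum_j\omega_j\tau_{Lj}.$$
3. Generate $\lceil N^\lambda\rceil$ further cycles at $\theta_n$. Let $\bar Y$ and $\bar\tau$ be the sample means of $Y1_{\{\tau\le N\}}$ and $\tau1_{\{\tau\le N\}}$.
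4. Set $\eta_n=\bar\tau U-\bar YV$ and apply (2.1).

Like Algorithm A, this algorithm sees only the pairs $(Y,\tau)$. It never observes a state or evaluates a transition probability.

**(3.7) THEOREM.** *Assume (3.1)–(3.3), with $s\ge2$ and $r+\frac12<p\le p^*$. Under (2.4), Algorithm B satisfies $\theta_n\to\theta^*$ a.s. Under (2.5), with $a\ge2/\kappa$, the last iterate $\hat\theta_T$ computed within a budget of $T$ cycles satisfies*
$$\big(E|\hat\theta_T-\theta^*|^2\big)^{1/2}\le CT^{-(1-(2r+1)/(2p))}.$$

The lemma and the theorem are proved in Appendix 2. At $p=p^*$, the exponent equals $(s-1)/(2s)$.

## 4. A LIKELIHOOD RATIO ALGORITHM FOR HEAVY-TAILED CYCLES

Suppose now that $\partial f$ and $\partial g/g$ can be evaluated along the simulated path. Following Glynn, set
$$Z=\sum_{k<\tau}\frac{\partial g}{g}(\theta,X_k,X_{k+1}),\qquad G=\sum_{k<\tau}\partial f(\theta,X_k)+YZ,\qquad H=\tau Z.$$
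GLYNN and L'ECUYER (1995) give general conditions under which such estimators are valid. We need the following quantitative version.

**(4.1) PROPOSITION.** *Assume (3.1)–(3.3), with $s\ge1$ and $r+\frac12<p\le2r+1$. Let $q=2p/(2r+1)$. Then $E_\theta(|G|^q+|H|^q)\le C$, $u'(\theta)=E_\theta G$ and $\ell'(\theta)=E_\theta H$. Moreover, $u'=\sum_Lu_L'$.*

**ALGORITHM C.** Let $q=2p/(2r+1)$. At iteration $n$:

1. Generate two cycles at $\theta_n$. Record $(G,H)$ from the first, and the cost and length $(Y^\circ,\tau^\circ)$ of the second.
2. Set $\eta_n=[\tau^\circ G-Y^\circ H]_{n^{1/q}}$ and apply (2.1).

**(4.2) THEOREM.** *Assume the hypotheses of Proposition 4.1. Under (2.4), Algorithm C satisfies $\theta_n\to\theta^*$ a.s. Under (2.5), with $a\ge2/\kappa$,*
$$\big(E|\theta_n-\theta^*|^2\big)^{1/2}\le Cn^{-(1-(2r+1)/(2p))}.$$

Both results are proved in Appendix 3. When $p>2r+1$, one runs the algorithm with $p=2r+1$ and obtains the exponent $1/2$.

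## 5. OPTIMALITY OF THE ALGORITHMS

Take $D=[-1,1]$, and let $\mathcal C$ be the class of all chains and costs that satisfy (2.5) and (3.1)–(3.3) for given $p,r,s,M,\kappa$.

A *procedure with budget $T$* knows these five constants. It simulates at most $T$ cycles, choosing each parameter value in $\Lambda$ by a possibly randomized function of the earlier observations, and then returns an estimate $\hat\theta$. Its expected number of transitions is at most $MT$. As before, cycles are conditionally independent, so common random numbers are not available. We distinguish two kinds of procedure:

- An *output procedure* observes only $(Y,\tau)$ for each cycle.
- A *likelihood procedure* also observes the path and the entire functions $f(\cdot,X_k)$ and $g(\cdot,X_k,X_{k+1})$. It is not given the kernel $\nu$, which is the part of the dynamics that does not involve $\theta$.

Let $R_{\rm out}(T)$ and $R_{\rm lik}(T)$ be the infimum of $\sup_{\mathcal C}(E|\hat\theta-\theta^*|^2)^{1/2}$ over procedures of the respective kind.

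**(5.1) THEOREM.** *Let $p>r\ge1$, let $s\ge2$ be an integer, and let $M\ge4$ and $0<\kappa\le1/2$. Set*
$$\rho=\min\Big\{\frac12,\ \max\Big(\frac{p-r}{2p},\ 1-\frac{2r+1}{2p}\Big)\Big\}.$$
*Then, up to positive factors independent of $T\ge1$,*
$$R_{\rm lik}(T)\asymp T^{-\rho},\qquad R_{\rm out}(T)\asymp T^{-\min\{\rho,\,(s-1)/(2s)\}}.$$
*In particular, $R_{\rm out}(T)\asymp R_{\rm lik}(T)$ if and only if $p\le p^*$.*

Appendix 4 gives the proof. The table lists the exponents and the algorithms that attain them. No logarithmic factor appears at the boundaries.

| Range of $p$ | Output procedures | Likelihood procedures |
|---|---|---|
| $r<p\le r+1$ | $(p-r)/(2p)$, by A | $(p-r)/(2p)$, by A |
| $r+1\le p\le p^*$ | $1-(2r+1)/(2p)$, by B | $1-(2r+1)/(2p)$, by B or C |
| $p^*\le p\le2r+1$ | $(s-1)/(2s)$, by B | $1-(2r+1)/(2p)$, by C |
| $p\ge2r+1$ | $(s-1)/(2s)$, by B | $1/2$, by C |

The exponents in the last row are the classical ones. The second row does not follow from the general theory of noisy function values. For example, take $r=1$, $p=5/2$ and $s=5$. The objectives in $\mathcal C$ are not bounded in any Hölder norm of order $\beta>3$ (see the end of Appendix 4). The Polyak–Tsybakov exponent $(\beta-1)/(2\beta)$ is therefore at most $1/3$, whereas Algorithm B attains $2/5$. The gain is possible because the observed length identifies the cycles that carry the rough part of the objective.

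## 6. CONCLUSION

On the class $\mathcal C$, Glynn's expectation that derivative estimates improve the rate is correct for $p>p^*$. For $p\le p^*$, knowledge of the likelihood improves the worst-case error by at most a constant factor.

The upper bounds extend to any fixed number $d$ of decision variables. Let $D\subset\mathbb R^d$ be compact and convex, with $\theta^*\in D$. Impose (3.1)–(3.3) along each coordinate, and suppose that $\alpha$ has a Lipschitz gradient with $(\theta-\theta^*)\cdot\nabla\alpha(\theta)\ge\kappa|\theta-\theta^*|^2$. The estimators of Algorithms B and C are then formed once per coordinate. In Algorithm A, generate $2d$ cycles at $\theta_n\pm c_ne_i$, and multiply the $i$th cross difference by the lengths of the other $2d-2$ cycles before clipping. The mean of the unclipped vector, divided by $2c_n$, is $w\nabla\alpha(\theta_n)+O(c_n)$ for a single scalar $w\in[1,M^{2d}]$. Lemma A.1, with $c=0$, gives the same exponents in all three cases.

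We have not treated unknown $p$ and $s$, or unbounded scores $\partial g/g$.

## APPENDIX 1: PROOF OF THEOREM 2.6

We use the theorem of ROBBINS and SIEGMUND (1971) in the following form. Suppose that nonnegative adapted sequences satisfy $E(A_{n+1}\mid\mathcal F_n)\le(1+t_n)A_n+t_n-B_n$, where the constants $t_n\ge0$ are summable. Then $A_n$ converges to a finite limit and $\sum B_n<\infty$, a.s.

The following lemma serves for all three algorithms. Its device of ignoring a shrinking neighborhood of $\theta^*$ goes back to DVORETZKY (1956).

**(A.1) LEMMA.** *Consider (2.1) on a closed convex set $D\subset\mathbb R^d$ containing $\theta^*$. Let $x_n=\theta_n-\theta^*$, and let $\mathcal F_n$ be the history before $\eta_n$ is generated. Fix $\gamma\in(0,\frac12]$ and $c\in[0,1]$. Suppose that there are $\mathcal F_n$-measurable $\mu_n$ with*
$$|E(\eta_n\mid\mathcal F_n)-\mu_n|\le Bn^{-\gamma},\qquad E(|\eta_n|^2\mid\mathcal F_n)\le Bn^{1-2\gamma},\tag{A.2}$$
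*and that $\mu_n\cdot x_n\ge0$ whenever $|x_n|>cn^{-\gamma}$.*

*(i) Suppose that for all $0<y<y'$ there is $\delta>0$ such that, for all large $n$, $y\le|x_n|\le y'$ implies $\mu_n\cdot x_n\ge\delta$. Then $x_n\to0$ a.s.*

*(ii) Suppose that $D$ is bounded, that $a\ge2/\kappa$, and that $\mu_n\cdot x_n\ge\kappa|x_n|^2$ whenever $|x_n|>cn^{-\gamma}$. Then $E|x_n|^2\le Cn^{-2\gamma}$.*

*Proof.* Let $R_n=(|x_n|-cn^{-\gamma})_+$ and $S_n=R_n\,\mu_n\cdot x_n/|x_n|\ge0$, with $S_n=0$ when $R_n=0$. The function $\phi_n(x)=(|x|-cn^{-\gamma})_+^2$ is the squared distance to a ball, so its gradient is $2$-Lipschitz. Projection does not increase the distance to $\theta^*$. Hence
$$E(\phi_n(x_{n+1})\mid\mathcal F_n)\le R_n^2-\frac{2a}{n}S_n+2aBn^{-1-\gamma}R_n+a^2Bn^{-1-2\gamma}.$$
Since $cn^{-\gamma}-c(n+1)^{-\gamma}\le n^{-1-\gamma}$, we also have, for every $t>0$,
$$R_{n+1}^2\le(1+t)\phi_n(x_{n+1})+(1+1/t)n^{-2-2\gamma}.$$

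For (i), take $t=n^{-1-\gamma}$ and use $2R_n\le1+R_n^2$ to obtain
$$E(R_{n+1}^2\mid\mathcal F_n)\le(1+Cn^{-1-\gamma})R_n^2+Cn^{-1-\gamma}-2aS_n/n.$$
Thus $R_n$ has a finite limit and $\sum S_n/n<\infty$, a.s. If the limit were positive, $|x_n|$ would have the same limit and $\liminf S_n$ would be positive. This contradicts the summability.

For (ii), take $t=1/n$. Use $S_n\ge\kappa R_n^2$ and $2aBn^{-\gamma}R_n\le R_n^2+a^2B^2n^{-2\gamma}$. As $(1+1/n)(1-3/n)\le1-2/n$, this gives
$$ER_{n+1}^2\le(1-2/n)ER_n^2+Cn^{-1-2\gamma}.$$
Multiply by $n(n-1)$ and sum from $n=2$. The sum telescopes to $n(n-1)ER_{n+1}^2\le Cn^{2-2\gamma}$. Finally, $|x_n|\le R_n+n^{-\gamma}$, and the first two iterates are covered by the boundedness of $D$. ∎

For $1<q\le2$, the pointwise bounds $|w-[w]_B|\le B^{1-q}|w|^q$ and $[w]_B^2\le B^{2-q}|w|^q$ give
$$\big|E[W]_{n^{1/q}}-EW\big|\le n^{-(1-1/q)}E|W|^q,\qquad E[W]_{n^{1/q}}^2\le n^{1-2(1-1/q)}E|W|^q.\tag{A.3}$$

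Now consider Algorithm A, conditionally on $\mathcal F_n$, and let $W=Y^+\tau^--Y^-\tau^+$. Independence and (2.2) give $E|W|^q\le C$ and
$$\mu_n:=\frac{EW}{2c_n}=\ell(\theta_n+c_n)\,\ell(\theta_n-c_n)\,\frac{\alpha(\theta_n+c_n)-\alpha(\theta_n-c_n)}{2c_n}.$$
Because $1-1/q=2\gamma$ and $2c_n=n^{-\gamma}$, (A.3) yields (A.2).

If $|x_n|>c_n$, the points $\theta_n\pm c_n$ lie on the same side of $\theta^*$, so $\mu_nx_n\ge0$ by (2.4). If $y\le|x_n|\le y'$ and $c_n\le y/2$, they lie in one of two fixed compact subintervals of $\Lambda\setminus\{\theta^*\}$. Thus (2.3) and (2.4) give the condition in (i).

Under (2.5), the difference quotient is at least $\kappa x_n$ when $x_n>c_n$, and at most $\kappa x_n$ when $x_n<-c_n$. Since $\ell\ge1$, the condition in (ii) holds. Lemma A.1, with $c=1/2$, completes the proof. ∎

## APPENDIX 2: PROOFS OF LEMMA 3.5 AND THEOREM 3.7

We use the inequality of BURKHOLDER (1973): for $j>1$, a martingale started at $0$ with increments $\xi_k$ has maximal function of $L^j$ norm at most $C_j\|(\sum\xi_k^2)^{1/2}\|_j$.

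Two consequences of (3.1) are needed here and in Appendix 3. First, the ratios
$$v_k(h)=g(\theta+h,X_k,X_{k+1})/g(\theta,X_k,X_{k+1})$$
lie in $[e^{-M|h|},e^{M|h|}]$. On $\{\tau=t\}$, the product $\prod_{k<t}v_k(h)$ is the density of the cycle under $P_{\theta+h}$ with respect to its law under $P_\theta$. Second, these bounds justify differentiating $\int g\,d\nu=1$ under the integral, so
$$\int\partial^jg(\theta,x,y)\,\nu(x,dy)=0,\qquad1\le j\le s.\tag{A.4}$$

*Proof of Lemma 3.5.* Fix $\theta\in D$. For complex $z$, define
$$w_k(z)=\sum_{j<s}\frac{z^j}{j!}\,\frac{\partial^jg}{g}(\theta,X_k,X_{k+1}),\qquad \tilde Y(z)=\sum_{k<\tau}\sum_{j<s}\frac{z^j}{j!}\,\partial^jf(\theta,X_k),$$
$$\tilde u(z)=E_\theta\Big[\tilde Y(z)\prod_{k<\tau}w_k(z);\,I_L\Big].$$
The function $\tilde u$ is a polynomial with real coefficients. For real $|h|<1$ and complex $|z|<1$, Taylor's theorem and (3.1)–(3.2) give, on $I_L$,
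$$\Big|\frac{w_k(h)}{v_k(h)}-1\Big|\le C|h|^s,\qquad|Y(\theta+h)-\tilde Y(h)|\le CL^r|h|^s,\qquad|\tilde Y(z)|\le CL^r.\tag{A.5}$$
Also, $P_{\theta+h}(I_L)\le M^pL^{-p}$ by (3.3).

We first compare $\tilde u$ with $u_L$ at real points $|h|<L^{-1/2}$. Let
$$\Gamma_t=\prod_{k<t\wedge\tau}w_k(h)/v_k(h).$$
By (A.4), this is a $P_{\theta+h}$-martingale with $\Gamma_0=1$. Since $L|h|^s\le1$, (A.5) shows that $|\Gamma_t|\le C$ for $t\le2L$, and that the increments up to that time are at most $C|h|^s$ in absolute value. Burkholder's inequality gives $\|\Gamma_{2L}-1\|_{4p}\le CL^{1/2}|h|^s$. By Hölder's inequality,
$$E_{\theta+h}\big[|\Gamma_{2L}-1|;I_L\big]\le CL^{1/2}|h|^s(L^{-p})^{1-1/(4p)}=CL^{3/4-p}|h|^s.$$
A change of measure gives $\tilde u(h)=E_{\theta+h}[\tilde Y(h)\Gamma_{2L};I_L]$. Combining these facts with (A.5),
$$|u_L(\theta+h)-\tilde u(h)|\le CL^{r-p+3/4}|h|^s.\tag{A.6}$$
In particular, $u_L'(\theta)=\tilde u'(0)$.

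Next we bound $\tilde u$ on the disc $|z|<L^{-1/2}$. Write $z=h+iy$. The first two derivatives of $w_k$ are bounded on the unit disc, and $s\ge2$, so
$$w_k(z)=v_k(h)+iy\,w_k'(h)+O(|z|^2).$$
The first term is real and at least $e^{-M}$, while the second is purely imaginary. The imaginary displacement therefore changes the modulus only to second order:
$$|w_k(z)|\le\big(v_k(h)^2+Cy^2\big)^{1/2}+C|z|^2\le v_k(h)(1+C|z|^2).$$
On $I_L$ there are fewer than $2L$ factors, and $(1+C/L)^{2L}$ is bounded. Hence
$$|\tilde u(z)|\le CL^rE_\theta\Big[\prod_{k<\tau}v_k(h);I_L\Big]=CL^rP_{\theta+h}(I_L)\le CL^{r-p}.$$
By Cauchy's estimate, the coefficient of $z^j$ in $\tilde u$ is at most $CL^{r-p+j/2}$ in modulus, with $C$ independent of $j$.

Let $Q$ consist of the terms of $\tilde u$ of degree less than $m$. Then $|Q'(0)|\le CL^{-b}$. Summing a geometric series gives $|\tilde u(h)-Q(h)|\le CL^{r-p}(L^{1/2}|h|)^m$ when $L^{1/2}|h|\le1/2$. Together with (A.6), this proves the lemma. ∎

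*Proof of Theorem 3.7.* Condition on $\mathcal F_n$ and write $\theta=\theta_n$. Put $\pi_L=L^{-\varepsilon}+(L/N)^\varepsilon$. Since $L$ runs through the powers of two, $\sum_{L\le N}\pi_L\le C$.

We begin with the bias of $U$. Let $y_L=L^{1/2}c_L\le1/2$. The weights $\omega_j$ differentiate $Q$ exactly, so Lemma 3.5 and (3.6) give
$$
\begin{aligned}
\Big|c_L^{-1}\sum_j\omega_jEY_{Lj}-u_L'(\theta)\Big|
&\le CL^{-b}\big(L^{3/4-s/2}y_L^{s-1}+y_L^{m-1}\big)\\
&\le CL^{-b}\big(L^{-1/4+\varepsilon(s-1)}(L/N)^b+(L/N)^{\varepsilon(m-1)}\big)\\
&\le CN^{-b}\pi_L.
\end{aligned}
$$
The last step uses $\varepsilon s\le1/4$ and $\varepsilon(m-1)\ge b+\varepsilon$. The omitted strata contribute at most $\sum_{L>N}CL^{-b}\le CN^{-b}$. Proposition 4.1, whose proof does not use the present theorem, gives $u'=\sum_Lu_L'$. Thus
$$|u'(\theta)|\le C,\qquad|EU-u'(\theta)|\le CN^{-b}.$$

For the variance, note that $\operatorname{Var}Y_{Lj}\le CL^{2r-p}/K_L$ and
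$$c_L^{-2}\le4L\big((N/L)^{2\varepsilon}+L^{-2\varepsilon}(N/L)^{2b/(s-1)}\big).$$
Use $K_L\ge N^\lambda(L/N)^\varepsilon$ with the first term and $K_L\ge N^\lambda L^{-\varepsilon}$ with the second. By independence,
$$\operatorname{Var}U\le C\sum_{L\le N}\Big((L/N)^{\lambda-3\varepsilon}+L^{-\varepsilon}(L/N)^{\lambda-2b/(s-1)}\Big).$$
Now $\lambda\ge4\varepsilon$, and the inequality $\lambda\ge2b/(s-1)$ is equivalent to $p\le p^*$. Hence $\operatorname{Var}U\le C\sum_{L\le N}\pi_L\le C$.

For Step 3, we have
$$|E\bar Y-u(\theta)|\le ME_\theta[\tau^r;\tau>N]\le CN^{r-p}\le CN^{-b},$$
$$\operatorname{Var}\bar Y\le M^2N^{-\lambda}E_\theta[\tau^{2r+1};\tau\le N]\le M^2E_\theta\tau^p\le C.$$
The cost $f\equiv1$ also satisfies (3.2). The same bounds therefore hold for $V$ and $\bar\tau$, with $\ell$ in place of $u$.

The pair $(\bar Y,\bar\tau)$ is independent of $(U,V)$, and $N^{-b}=n^{-1/2}$. It follows that (A.2) holds with $\gamma=1/2$ and
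$$\mu_n=(\ell u'-u\ell')(\theta_n)=\ell(\theta_n)^2\alpha'(\theta_n).$$
Since $\ell\ge1$, conditions (2.4) and (2.5) give the hypotheses of parts (i) and (ii) of Lemma A.1, respectively, with $c=0$. This proves convergence and, under (2.5), the bound $E|\theta_n-\theta^*|^2\le C/n$.

Iteration $n$ uses at most $C(N^\lambda+1+\log N)\le Cn^{\lambda/(2b)}$ cycles. Since $\lambda+2b=p$, the first $n$ iterations use at most $Cn^{p/(2b)}$ cycles. The index of $\hat\theta_T$ is thus at least a constant multiple of $T^{2b/p}$, and its root mean square error is at most $CT^{-b/p}$. This is the stated rate. ∎

## APPENDIX 3: PROOFS OF PROPOSITION 4.1 AND THEOREM 4.2

By (A.4) and (3.1), the summands of $Z$ are martingale differences bounded by $M$. Burkholder's inequality for the stopped martingale gives $E_\theta|Z|^{2p}\le CE_\theta\tau^p$. By Hölder's inequality,
$$E_\theta(\tau^r|Z|)^q\le(E_\theta\tau^p)^{2r/(2r+1)}\big(E_\theta|Z|^{2p}\big)^{1/(2r+1)}\le C.$$
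Both $|G|$ and $|H|$ are at most $M\tau^r(1+|Z|)$, so the moment bound follows.

For fixed $t$,
$$E_{\theta+h}[Y(\theta+h);\tau=t]=E_\theta\Big[Y(\theta+h)\prod_{k<t}v_k(h);\tau=t\Big].$$
The integrand on the right has a bounded derivative in $h$ near $0$. The derivative of the left side at $0$ is therefore $E_\theta[G;\tau=t]$. Since $q>1$,
$$\sup_{\theta}E_\theta[|G|;\tau>t]\le Ct^{-p(1-1/q)}\to0.$$
Thus the series of derivatives converges absolutely and uniformly, and $u$ may be differentiated term by term. This gives $u'=E_\theta G=\sum_Lu_L'$. Taking $f\equiv1$ gives $\ell'=E_\theta H$, which proves the proposition.

For the theorem, let $W=\tau^\circ G-Y^\circ H$. Since $rq\le p$, independence gives $E(|W|^q\mid\mathcal F_n)\le C$ and
$$E(W\mid\mathcal F_n)=\ell(\theta_n)^2\alpha'(\theta_n)=:\mu_n.$$
By (A.3), condition (A.2) holds with $\gamma=1-1/q=1-(2r+1)/(2p)$. Lemma A.1 now applies with $c=0$, as in Appendix 2. ∎

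## APPENDIX 4: PROOF OF THEOREM 5.1

*Upper bounds.* The first entry of the maximum defining $\rho$ is at least the second exactly when $p\le r+1$. In that range, (2.2) holds with $q=p/r\le2$. Theorem 2.6 then gives the exponent $(p-r)/(2p)$, which is at most $1/4\le(s-1)/(2s)$.

For $p>r+1$, apply Theorem 3.7 with $\min(p,p^*)$ in place of $p$, and Theorem 4.2 with $\min(p,2r+1)$. Since $r+1\le p^*<2r+1$, these are the exponents in the table.

*Reduction to two systems.* The lower bounds use Le Cam's two-point method. We construct pairs of systems, indexed by $\sigma=\pm1$, such that on $\Lambda=(-2,2)$
$$\alpha_\sigma(\theta)=\theta^2/2+\sigma\psi(\theta),\qquad|\psi''|\le\tfrac12,\qquad\Delta:=\psi'(0)\in(0,\tfrac12].\tag{A.7}$$
Then $\frac12\le\alpha_\sigma''\le\frac32$. The minimizer has sign $-\sigma$ and absolute value in $[2\Delta/3,2\Delta]$, so (2.5) holds.

Suppose that the laws of the observations under the two systems are within $1/2$ in total variation. Then $P_+(\hat\theta\ge0)+P_-(\hat\theta<0)\ge1/2$. Under one of the systems, the error is at least $2\Delta/3$ with probability at least $1/4$. The worst root mean square error is therefore at least $\Delta/3$.

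*Short cycles.* These two examples adapt the classical arguments; compare POLYAK and TSYBAKOV (1990). From $o$, the chain moves to $x\in\{-1,1\}$ with probability $(1+\sigma x\chi(\theta))/2$, and then returns to $o$. Let
$$f(\theta,o)=\theta^2/2,\qquad f(\theta,x)=\theta^2/2+x\varphi(\theta),$$
so that $\psi=\chi\varphi/2$.

If $|\chi|\le T^{-1/2}/4$, each cycle contributes Kullback–Leibler divergence
$$\chi\log\frac{1+\chi}{1-\chi}\le3\chi^2\le\frac{3}{16T}.$$
By the chain rule and Pinsker's inequality, the total variation distance is at most $(3/32)^{1/2}<1/2$, provided that the functions revealed along a given path do not depend on $\sigma$.

(a) Take $\chi\equiv T^{-1/2}/4$ and $\varphi(\theta)=\theta$. Put the transition probabilities into $\nu$, so that $g\equiv1$. Neither $f$ nor $g$ depends on $\sigma$, so the bound applies to likelihood procedures. Here $\Delta=T^{-1/2}/8$.

(b) Take $h=T^{-1/(2s)}$, $\chi(\theta)=\frac14h^s\sin(\theta/h)$ and $\varphi\equiv1$. Let $\nu$ be counting measure on the possible successors. All derivatives of $\chi$ up to order $s$ are at most $1/4$ in absolute value. The bound applies to output procedures, which do not see $g$. Here $\Delta=T^{-(s-1)/(2s)}/8$.

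Both examples satisfy (A.7), and (3.1)–(3.3) with $M=4$.

*Rare long cycles.* As in lower bounds for heavy-tailed means (DEVROYE et al. (2016)), we hide the difference between the systems on an event that is unlikely to be sampled. A random walk inside that event makes its cost sensitive to $\theta$. Let
$$\delta=\frac1{2T},\qquad L=\lfloor T^{1/p}\rfloor,\qquad\zeta=\min\big\{L^{-1/2},(\delta L^{r+2})^{-1/2}\big\}.$$
From $o$, the chain returns to $o$ with probability $1-\delta$, and otherwise moves to $(0,0)$. From a state $(k,z)$, it moves as follows:

- If $k<L$, it moves to $(k+1,z\pm1)$ with probabilities $(1\pm\theta/4)/2$.
- If $L\le k<2L-1$, it moves to $(k+1,z)$.
- If $k=2L-1$, it moves to $o$.

Let $\nu$ be counting measure on the possible successors. Every state costs $\theta^2/2$, and each state $(k,z)$ with $k\ge L$ costs an additional $\sigma L^{r-1}\sin(\zeta z)$.

Condition (3.1) is immediate. The sum in (3.2) is at most $3\tau^r$, and $\|\tau\|_p\le1+2L\delta^{1/p}\le3$. Also $\ell=1+2\delta L\in[1,2]$. The characteristic function of the walk gives
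$$\psi(\theta)=\frac{\delta L^r}{\ell}\Psi(\theta),\qquad\Psi(\theta)=\operatorname{Im}\Big(\cos\zeta+\frac{i\theta}{4}\sin\zeta\Big)^L.$$
The number in parentheses has modulus at most one, so $|\psi''|\le\delta L^{r+2}\zeta^2/16\le1/16$. Furthermore,
$$\Delta=\frac{\delta L^{r+1}}{4\ell}\cos^{L-1}\zeta\,\sin\zeta.$$
We have $\cos^{L-1}\zeta\ge1-L\zeta^2/2\ge1/2$ and $\zeta/2\le\sin\zeta\le\zeta$. Hence $\Delta$ lies between $1/32$ and $1/4$ times
$$\delta L^{r+1}\zeta=\min\big\{\delta L^{r+1/2},(\delta L^r)^{1/2}\big\}.$$
This quantity is at most one, so (A.7) holds. Since $T^{1/p}/2\le L\le T^{1/p}$,
$$\Delta\asymp T^{-\max\{1-(2r+1)/(2p),\ (p-r)/(2p)\}}.$$

The two systems have the same $g$ and $\nu$, and they differ only in costs incurred after a visit to $(0,0)$. Any likelihood procedure can thus be coupled under the two systems until that state is entered. This occurs within $T$ cycles with probability at most $T\delta=1/2$, which bounds the total variation distance.

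This example and (a) give $R_{\rm out}(T)\ge R_{\rm lik}(T)\ge T^{-\rho}/C$. Example (b) gives the remaining bound on $R_{\rm out}(T)$. ∎

Finally, we justify the remark on Hölder norms in Section 5. For $p\ge r+1$, the last example has $\zeta=L^{-1/2}$, and $\Psi(xL^{-1/2})\to e^{-1/2}\sin(x/4)$ as $T\to\infty$. For each $j$, some $j$th difference of $\psi$ with step $L^{-1/2}$ is therefore of exact order $L^{r-p}$. A uniform Hölder bound of order $\beta<j$ would make this difference $O(L^{-\beta/2})$, which forces $\beta\le2(p-r)$.

## REFERENCES

Akhavan, A., Chzhen, E., Pontil, M. and Tsybakov, A. B. (2023). Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. arXiv:2306.02159.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1, 19–42.

Che, E., Dong, J. and Tong, X. T. (2024). Stochastic gradient descent with adaptive data. arXiv:2410.01195.

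Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44, 2695–2725.

Dvoretzky, A. (1956). On stochastic approximation. *Proc. Third Berkeley Symp. Math. Statist. Probab.* 1, 39–55.

Fabian, V. (1967). Stochastic approximation of minima with improved asymptotic speed. *Ann. Math. Statist.* 38, 191–200.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 607–617.

Glynn, P. W. (1986). Stochastic approximation for Monte Carlo optimization. *Proc. 1986 Winter Simulation Conference*, 356–365.

Glynn, P. W. and L'Ecuyer, P. (1995). Likelihood ratio gradient estimation for stochastic recursions. *Adv. Appl. Probab.* 27, 1019–1053.

Polyak, B. T. and Tsybakov, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problems Inform. Transmission* 26, 126–133.

Prokhorov, B., Chebykin, S., Gasnikov, A. and Beznosikov, A. (2026). Gradient-free approaches is a key to an efficient interaction with Markovian stochasticity. arXiv:2601.01160.

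Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257. Academic Press, New York.

Wang, J. and Rhee, C.-H. (2026). Unbiased derivative estimation for stationary mean of parameterized Markov chains. arXiv:2606.11487.

Zazanis, M. A. and Suri, R. (1993). Convergence rates of finite-difference sensitivity estimates for stochastic systems. *Oper. Res.* 41, 694–703.

Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H. and Lin, Z. (2026). Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276.

Zhang, J., Karimireddy, S. P., Veit, A., Kim, S., Reddi, S., Kumar, S. and Sra, S. (2020). Why are adaptive methods good for attention models? *Advances in Neural Information Processing Systems* 33.
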